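# Side-channel Resistant Sanitisation for the Privacy Funnel with Many Attributes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Side-channel Resistant Local Information Privacy (SRLIP) requires a sanitised record to hide a secret even from an attacker who already holds an arbitrary subset of the record's $m$ attributes. We ask how much information such a record can carry, and we answer this for attributes that are independent and identically distributed given the secret. There are exactly two regimes. If a single attribute admits an informative, perfectly private protocol, then the optimal utility is linear in $m$. Otherwise, and in particular for binary attributes, it is $\Theta(\varepsilon^2\log\log m)$ for $\varepsilon\le 1$, with a similar tight bound for larger $\varepsilon$. The upper bound holds for all protocols, including those that read the secret. It is attained by an explicit protocol, *Phase Reporting*, whereas protocols that treat the attributes separately have bounded utility. For symmetric protocols on binary attributes we also find the exact leading constant: each squaring of $m$ is worth one $\varepsilon$-LDP channel, regardless of the data distribution.

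## I. Introduction

In the Privacy Funnel [3], an aggregator holds a record $X$ that is correlated with a secret $S$. It publishes a sanitised record $Y$, aiming for a high utility $\mathrm I(X;Y)$ and little leakage about $S$. Lopuhaä-Zwakenberg, Tong and Škorić [1], extending [2], measure this leakage by Local Differential Privacy (LDP) and Local Information Privacy (LIP). They point out that these guarantees can break down when $X=(X^1,\dots,X^m)$ and the attacker has obtained some of the $X^j$ elsewhere. Their remedy is $\varepsilon$-SRLIP, which imposes $\varepsilon$-LIP conditionally on the values of any set of attributes.

Their experiments, with three attributes, show a sizable loss of utility. Since their SRLIP protocols are not optimal, this loss could be due to the method or to the definition. This suggests the following problem.

**Problem 1.** *Let $U_m(\varepsilon)$ be the supremum of $\mathrm I(X;Y)$ over all $\varepsilon$-SRLIP protocols. How does $U_m(\varepsilon)$ grow with the number of attributes?*

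We study this in the naive Bayes model, where the attributes are independent given $S$. For instance, $S$ may be a medical condition and the $X^j$ the outcomes of $m$ tests. Without side channels almost everything can be published: the optimal $0$-LIP protocol has posteriors supported on at most $c=\#\mathcal S$ points [4], so its utility is at least $\mathrm H(X)-\ln c$. With side channels, two obstacles arise:

1. The number of privacy constraints is exponential in $m$, and so is the dimension of the polytope they define.
2. Splitting the privacy budget evenly over the attributes, as in [1], can give a utility as low as $O(\varepsilon^2/m)$. Spending it all on one attribute gives order $\varepsilon^2$, and it is not evident that any protocol does better.

### A. New contributions

We solve Problem 1 up to constant factors, in $m$ and $\varepsilon$ simultaneously.

**Theorem 1** (Proposition 1 and Theorems 2–4 paraphrased). *Suppose that, given $S=s$, the attributes are independent with a common distribution $P_s$ of full support.*

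1. *If the vectors $P_s$ do not span $\mathbb R^{\mathcal X^1}$, then $U_m(\varepsilon)=\Theta(m)$ for every $\varepsilon\geq0$.*
2. *If they do, then uniformly in $0<\varepsilon\le m$,*
$$U_m(\varepsilon)=\Theta\Big(\min\{\varepsilon,\varepsilon^2\}\,\log_2\log_2\Big(4+\frac{m}{\max\{1,\varepsilon\}}\Big)\Big).$$
3. *If the attributes are binary and not independent of $S$, then for fixed $\varepsilon>0$ the best protocol that depends only on $\sum_jX^j$ has utility $(C(\varepsilon)+o(1))\log_2\ln m$, where*
$$C(\varepsilon)=\tau-1-\ln\tau,\qquad \tau=\frac{\varepsilon}{1-\mathrm e^{-\varepsilon}}.\tag{1}$$

In the second case, side-channel resistance thus reduces the utility from order $m$ to order $\log\log m$. This happens however weakly the attributes depend on $S$. Access to $S$, as used by the Conditional Reporting protocol of [1], does not prevent it.

The double logarithm counts how often one can take the square root of $m$. In Section III we show that all but about $\sqrt m$ attributes, chosen adaptively, account for a bounded amount of information. In Section IV we give a protocol that collects a fixed amount of information at each of the scales $m,\sqrt m,\sqrt[4]m,\dots$. Neither section needs identically distributed attributes. Section V finds the exact constant for symmetric protocols.

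### B. Related work

SRLIP was introduced in [1], [2]. We know of no earlier sublinear upper bound on its utility, and of no protocol with unbounded utility in case 2 of Theorem 1. The rank condition that separates the two cases is the criterion for perfect privacy of Calmon, Makhdoumi and Médard [5]. Rassouli, Rosas and Gündüz [6] study many attributes under a different requirement, namely independence of $Y$ from each single attribute. There, nearly all information can usually be released.

SRLIP is closely related to Pufferfish Privacy [7]. Attackers who know a subset of the data also appear in Bayesian Differential Privacy [8], and secrets that parametrise the data distribution appear in Attribute Privacy [9]. Recently, Bai et al. [10] showed that composition of Pufferfish mechanisms needs constraints resembling differential privacy. Constraints of that kind on single attributes would still allow utility linear in $m$.

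Our proofs use ideas from other areas. That about $\sqrt m$ adaptively chosen players can control a collective coin flip goes back to Lichtenstein, Linial and Saks [11]. From Haitner and Karidi-Heller [12] we take the idea of selecting a player with probability roughly proportional to its influence, so that the drift of a bounded process pays for its variance. We prove a relative entropy version of this, in which the selected attributes are postponed, and then iterate it. Our protocol uses the fact that a sum of many independent bits is nearly uniform modulo a small number, as in the extractor of Kamp and Zuckerman [13]. Its likelihoods are generalised Riesz products [14]. The constant (1) is the known capacity of $\varepsilon$-LDP on large alphabets; see [15], [16].

## II. Mathematical Setting

The secret $S$ takes values in a set $\mathcal S$ of size $c$, each with positive probability. Attribute $X^j$ takes values in a finite set $\mathcal X^j$ with at least two elements. Given $S=s$, the attributes are independent and $X^j$ has distribution $P^j_s$. For $J\subseteq[m]=\{1,\dots,m\}$ we write $x^J=(x^j)_{j\in J}$, and we abbreviate probabilities as $\mathrm p_{y|s,x^J}$, etc.

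A protocol is a conditional distribution $Q(y|x,s)$ on a finite set $\mathcal Y$. We allow it to read $S$, but the protocols that we construct do not. Information is measured in nats, $\mathrm{KL}$ denotes relative entropy, and
$$\rho(t)=\min\{t,t^2\},\qquad \ell=\log_2\log_2\Big(4+\frac m{\max\{1,\varepsilon\}}\Big).$$

**Definition 1** ([1]). A protocol satisfies *$\varepsilon$-SRLIP* if for all $y,s,J,x^J$ one has
$$\mathrm e^{-\varepsilon}\,\mathrm p_{y|x^J}\le \mathrm p_{y|s,x^J}\le \mathrm e^{\varepsilon}\,\mathrm p_{y|x^J}.$$
It satisfies *$\varepsilon$-SRLDP* if $\mathrm p_{y|s,x^J}\le \mathrm e^\varepsilon\, \mathrm p_{y|s',x^J}$ for all $y,s,s',J,x^J$.

**Lemma 1.**

1. *$\varepsilon$-SRLDP implies $\varepsilon$-SRLIP, which implies $2\varepsilon$-SRLDP.*
2. *$\varepsilon$-SRLIP implies $\mathrm I(S;Y)\le\rho(\varepsilon)$.*
3. *Independent $\varepsilon_i$-SRLDP protocols on disjoint sets of attributes together satisfy $\sum_i\varepsilon_i$-SRLDP.*

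*Proof.* Part 1 holds because $\mathrm p_{y|x^J}$ is an average of the $\mathrm p_{y|s,x^J}$. For part 2, the ratio $L=\mathrm p_{y|s}/\mathrm p_y$ has mean $1$ under $\mathrm p_S\times \mathrm p_Y$ and lies in $[\mathrm e^{-\varepsilon},\mathrm e^\varepsilon]$. Hence $\mathbb EL^2\le \mathrm e^\varepsilon+\mathrm e^{-\varepsilon}-1\le \mathrm e^{\varepsilon^2}$, and $\mathrm I(S;Y)=\mathbb E[L\ln L]\le\min\{\varepsilon,\ln\mathbb EL^2\}$. In part 3, $\mathrm p_{y|s,x^J}$ factorises by conditional independence. ∎

**Remark 1.** A budget rule is stated for arbitrary distributions in [1, Theorem 4], but it fails in that generality. Let $A',B'$ be independent uniform signs. Obtain $A,B,S$ from $A',B',A'B'$ by independent sign flips of probability $1/4$, and put $X^1=(A,B')$ and $X^2=(A',B)$. The output $Y^1=A$ is independent of $S$, both unconditionally and given $X^2$. The same holds for $Y^2=B$ and $X^1$. Yet $\mathbb E[Y^1Y^2S]=1/8$, so the pair leaks. We only use Lemma 1.

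We first settle the linear regime, using the criterion of [5].

**Proposition 1.** *Suppose $P^j_s=P_s$ for all $j$, all entries of the $P_s$ are at least $\delta>0$, and the $P_s$ do not span $\mathbb R^{\mathcal X^1}$. Then $\delta m/2\le U_m(\varepsilon)\le m\ln\#\mathcal X^1$ for all $\varepsilon\ge0$.*

*Proof.* Choose $h$ with $\|h\|_\infty=1$ and $\langle P_s,h\rangle=0$ for all $s$. Output independent signs $Y^j$ with means $h(X^j)$. Given $s$ and $x^J$, the signs outside $J$ are uniform and the others depend only on $x^J$, so the protocol satisfies $0$-SRLIP. Since $Y$ is uniform, Pinsker's inequality gives $\mathrm I(X;Y)\ge\frac m2\mathbb E\,h(X^1)^2\ge\delta m/2$. The upper bound follows from $\mathrm I(X;Y)\le \mathrm H(X)$. ∎

From here on we assume the following quantitative form of the opposite case.

**Definition 2.** The distribution is *$\delta$-regular* if $P^j_s(x)\ge\delta$ for all $j,s,x$, and
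$$\max_s|\langle P_s^j,h\rangle|\ge\delta\|h\|_\infty\qquad\text{for all $j$ and all }h\in\mathbb R^{\mathcal X^j}.$$

Necessarily $\delta\le1/2$. In case 2 of Theorem 1, compactness gives $\delta$-regularity for some $\delta>0$ that does not depend on $m$.

## III. Bounding the Utility under $\varepsilon$-SRLIP

Fix $s\in\mathcal S$, and put $\pi^j=P^j_s$ and $\eta=\delta^2$. The set
$$\mathcal B^j=\{\pi^j\pm\delta(P^j_{s'}-\pi^j):s'\in\mathcal S\}$$
consists of probability vectors and contains $\pi^j$. If $\langle\pi^j,\psi\rangle=1$, then $\langle P^j_{s'}-\pi^j,\psi\rangle=\langle P^j_{s'},\psi-1\rangle$, so regularity gives
$$\min_{z\in\mathcal B^j}\langle z,\psi\rangle\le1-\eta\|\psi-1\|_\infty.\tag2$$

We extend every function $f$ of a set of attributes multilinearly. That is, for probability vectors $z^j$ we let $f(z)$ be the mean of $f$ under $\prod_jz^j$, and we identify values with point masses. For nonzero $f\ge0$ we put
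$$\mu_f=\pi f/f(\pi),\qquad D(f)=\mathrm{KL}(\mu_f\|\pi),$$
where $\pi$ is the product of the relevant $\pi^j$. Then $\mathrm I(X;Y|S=s)$ is an average of the numbers $D(Q(y|\cdot,s))$.

**Definition 3.** A function $f\ge0$ is *$\gamma$-flat* if, for every partition $J\cup F$ of its attributes, every $x^J$, and all $z^j\in\mathcal B^j$,
$$\mathrm e^{-\gamma}f(x^J,\pi^F)\le f(x^J,z^F)\le \mathrm e^{\gamma}f(x^J,\pi^F).$$

Flatness is preserved by fixing attributes and by adding a positive constant.

**Lemma 2.** *If $Q$ satisfies $\varepsilon$-SRLIP, then each $f=Q(y|\cdot,s)$ is $8c\varepsilon$-flat.*

*Proof.* We use $2\varepsilon$-SRLDP twice. With all attributes known, it shows that $Q(y|x,s')$ is within a factor $\mathrm e^{2\varepsilon}$ of $f(x)$. Hence $f(x^J,P^F_{s'})$ is within that factor of $\mathrm p_{y|s',x^J}$, which in turn is within that factor of $\mathrm p_{y|s,x^J}=f(x^J,\pi^F)$. Thus
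$$\mathrm e^{-4\varepsilon}f(x^J,\pi^F)\le f(x^J,P_{s'}^F)\le \mathrm e^{4\varepsilon}f(x^J,\pi^F)\tag3$$
for all partitions $J\cup F$. By averaging, (3) also holds with probability vectors in place of $x^J$.

Given $z^F$, divide $F$ into at most $2c$ groups according to the $s'$ and the sign that define $z^j$. For the signs $+$ and $-$, respectively,
$$(\pi^j,z^j)=\delta(\pi^j,P^j_{s'})+(1-\delta)(\pi^j,\pi^j),$$
$$(\pi^j,z^j)=\delta(P^j_{s'},\pi^j)+(1-\delta)(w^j,w^j),$$
where $w^j=(\pi^j-\delta P^j_{s'})/(1-\delta)$ is a probability vector. Replace $\pi^j$ by $z^j$ on one group at a time. By multilinearity, the pair of values of $f$ before and after a replacement is a convex combination of pairs to which (3) applies. Each group therefore changes $f$ by a factor of at most $\mathrm e^{4\varepsilon}$. ∎

The next lemma is the main step. Its proof is in Appendix A.

**Lemma 3.** *Let $f>0$ be a $\gamma$-flat function of $n$ attributes, with $\gamma>0$, and put $\Lambda=8\max\{1,\gamma\}/\eta^2$. There is a random restriction $f_R$ of $f$, obtained by fixing the attributes outside a random set $R$, such that*
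$$D(f)\le4\rho(\gamma)+\mathbb E\,D(f_R),\qquad \mathbb E\,\#R\le\sqrt{\Lambda n}.$$

**Theorem 2.** *For every $\delta$-regular distribution and every $\varepsilon>0$,*
$$U_m(\varepsilon)\le64c^2\rho(\varepsilon)\,\big(4\ell+17\delta^{-8}\big).$$

*Proof.* Put $\gamma=8c\varepsilon$ and $\theta=\min\{1,\gamma\}$. We first show that a positive $\gamma$-flat function $f$ of $n$ attributes satisfies
$$D(f)\le n\theta^2/\eta^2.\tag4$$
Under $\mu_f$, write the distribution of attribute $i$ given the preceding ones as $\pi^i\varphi$. Flatness gives $\langle z,\varphi\rangle\ge \mathrm e^{-\gamma}\ge1-\gamma$ for all $z\in\mathcal B^i$, so $\|\varphi-1\|_\infty\le\gamma/\eta$ by (2). Bounding relative entropy by $\chi^2$-divergence gives $\mathrm{KL}(\pi^i\varphi\|\pi^i)\le\gamma^2/\eta^2$. This relative entropy is also at most $\ln(1/\delta)\le\eta^{-2}$. The chain rule now gives (4).

Let $f>0$ be $\gamma$-flat on all $m$ attributes. Apply Lemma 3 repeatedly, $T=\lceil\ell\rceil$ times, and let $n_t$ be the expected number of attributes left after $t$ rounds. Jensen's inequality gives $n_t/\Lambda\le\sqrt{n_{t-1}/\Lambda}$. Since $\Lambda\ge\max\{1,\varepsilon\}$, we get $n_T\le\Lambda(m/\Lambda)^{2^{-T}}\le2\Lambda$. Using (4) on the last restriction,
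$$D(f)\le4T\rho(\gamma)+2\Lambda\theta^2/\eta^2\le\rho(\gamma)\big(4\ell+4+16\delta^{-8}\big).$$
Adding a constant that tends to $0$ extends this to all nonzero $\gamma$-flat $f\ge0$. By Lemma 2, the same bound holds for $\mathrm I(X;Y|S)$. Finally, $\mathrm I(X;Y)\le \mathrm I(X;Y|S)+\rho(\varepsilon)$ by Lemma 1, and $\rho(\gamma)\le64c^2\rho(\varepsilon)$. ∎

The coefficient of $\ell$ does not involve $\delta$. Weak correlation with the secret therefore only affects the additive term.

**Remark 2.** The bound does not hinge on attackers who know nearly everything. Suppose SRLIP is required only for $\#J\le m-d$. The first $d$ attributes can be simulated from $S$, which turns $Q$ into an $\varepsilon$-SRLIP protocol on the others. Hence the bound of Theorem 2 increases by at most $\mathrm H(X^1,\dots,X^d)\le d\ln(1/\delta)$.

For protocols that sanitise the attributes separately, even the factor $\ell$ is lost.

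**Proposition 2.** *If $Q(y|x)=\prod_jQ^j(y^j|x^j)$ satisfies $\varepsilon$-SRLIP, then $\mathrm I(X;Y)\le\rho(8c\varepsilon/\delta^2)+\rho(\varepsilon)$.*

*Proof.* A nonzero likelihood $f$ is a multiple of $\prod_j\varphi^j$, with $\langle\pi^j,\varphi^j\rangle=1$. Put $v_j=\|\varphi^j-1\|_\infty$. Lemma 2 and (2) give $\mathrm e^{-8c\varepsilon}\le\prod_j(1-\eta v_j)$, so $\sum_jv_j\le8c\varepsilon/\eta$. Hence $D(f)\le\sum_j\rho(v_j)\le\rho(8c\varepsilon/\eta)$, and we conclude as before. ∎

If each $Q^j$ satisfies $\varepsilon/m$-LIP, as in [1], then Theorem 2 for a single attribute gives $\mathrm I(X;Y)\le\sum_j\mathrm I(X^j;Y^j)=O(\varepsilon^2/m)$.

## IV. Explicit Protocols

Mark one value of each attribute, and let $W$ be the number of attributes that take their marked value. Suppose we publish a noisy version of $W$ modulo a period $L$, and the attacker lacks $n$ attributes. If $n\ll L$, these attributes hardly affect the output. If $n\gg L^2$, they make the output nearly uniform for every value of $S$. The output therefore leaks only when $n$ is roughly between $L$ and $L^2$. By using periods for which these ranges are disjoint, we can spend the whole budget on each of them.

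> **Algorithm 1: Phase Reporting (PR)**
>
> **Input:** a positive trigonometric polynomial $g$ with mean $1$ and degree at most $d$, where $d\geq 1$; an integer $N>d$; a real $G\ge2d$; the count $W$.
>
> 1. Put $\omega_k=G^{\,2-2^{k+1}}$ for $k\ge1$, so that $\omega_{k+1}=\omega_k^2/G^2$.
> 2. Let $K$ be the number of $k\ge1$ with $m\omega_k^2\ge G$.
> 3. For $k=1,\dots,K$, independently sample $Y_k\in\{0,\dots,N-1\}$ with
> $$\mathbb P(Y_k=y\mid W)=\tfrac1N\,g(\omega_kW+2\pi y/N).$$
>
> **Output:** $Y=(Y_1,\dots,Y_K)$.

The probabilities in step 3 sum to $1$ because $N>d$. To state the guarantees of PR, put
$$\alpha=\ln\frac{\max g}{\min g},\qquad\lambda=\max\frac{|g'|}g,\qquad A=\sum_{r\ne0}|\hat g(r)|,$$
$$h_g=\min_t\frac1N\sum_{y=0}^{N-1}(g\ln g)(t+2\pi y/N).$$

**Proposition 3.** *Suppose $(1+A)\mathrm e^{-\delta G/40}\le\frac14$, and put $\zeta=2A\mathrm e^{-\delta G/40}$. Then PR satisfies $(\alpha+2\lambda/G+3\zeta)$-SRLDP, and*
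$$\mathrm I(X;Y)\ge \mathrm I(X;Y|S)\ge Kh_g-\zeta^2.$$

The proof is in Appendix A. The privacy parameter does not depend on $K$, which lets us match Theorem 2.

**Theorem 3.** *Put $B=3+\log_2\log_2(120/\delta)$. For every $\delta$-regular distribution and $0<\varepsilon\le m$,*
$$U_m(\varepsilon)\ge\rho(\varepsilon)\max\Big\{\frac{\ell-B}{224},\ \frac\delta{32}\Big\}.$$

*Proof.* First let $\varepsilon\le1$ and $\beta=\varepsilon/4$. Take $g(t)=1+\beta\cos t$, $N=3$ and $G=120/\delta$. Then $A=\beta$, $\alpha\le3\beta$, $\lambda\le2\beta$ and $\zeta\le\beta/10$, so PR satisfies $\varepsilon$-SRLDP. From $u\ln u-u+1\ge(u-1)^2/3$ on $[\frac12,\frac32]$ we get $h_g\ge\beta^2/6$. Hence
$$\mathrm I(X;Y|S)\ge K\beta^2/7=K\varepsilon^2/112,$$
which is trivial if $K=0$. The condition $m\omega_k^2\ge G$ reads $2^{k+2}\le\log_G(G^3m)$, so
$$K\ge\log_2\log_2(G^3m)-B\ge\ell-B.\tag5$$

Alternatively, output one sign, with mean $\beta$ if $X^1$ is marked and $-\beta$ otherwise. This also satisfies $\varepsilon$-SRLDP, and Pinsker's inequality gives $\mathrm I(X;Y|S)\ge2\beta^2\delta(1-\delta)\ge\delta\varepsilon^2/16$.

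For $1<\varepsilon\le m$, form $\lfloor\varepsilon\rfloor\ge\varepsilon/2$ disjoint blocks of $m'\ge\max\{1,m/(2\varepsilon)\}$ attributes. Apply the better of the two protocols to each block, with parameter $1$. The result satisfies $\varepsilon$-SRLIP by Lemma 1, and $\mathrm I(X;Y|S)$ is additive over the blocks. As $G^3m'\ge4+m/\varepsilon$, each block has $K\ge\ell-B$. ∎

Theorems 2 and 3 together give $U_m(\varepsilon)=\Theta(\rho(\varepsilon)\ell)$, with constants depending only on $c$ and $\delta$.

## V. Optimising Symmetric Protocols

We first recall the meaning of (1). Let $Z$ have mean $1$ and values in $[t,\mathrm e^\varepsilon t]$. By convexity,
$$\mathbb E[Z\ln Z]\le\ln t+(1-t)\tau\le C(\varepsilon).\tag6$$
Equality holds when $t=1/\tau$ and $Z$ takes only the two extreme values. Applying (6) to the likelihood ratio of each output shows that a channel satisfying $\varepsilon$-LDP with respect to its input carries at most $C(\varepsilon)$ nats.

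Call a protocol on binary attributes *symmetric* if it reads only $\sum_jX^j$.

**Theorem 4.** *Suppose that, given $S=s$, the attributes are independent Bernoulli variables with parameter $b_s\in(0,1)$, and that the $b_s$ are not all equal. For fixed $\varepsilon>0$ and $m\to\infty$, the optimal utility of a symmetric $\varepsilon$-SRLIP protocol is*
$$(C(\varepsilon)+o(1))\log_2\ln m.$$

*Proof.* Fix $\varepsilon'<\varepsilon$, and take a two-valued step function on the circle that gives equality in (6) for $\varepsilon'$. Its Fejér means are trigonometric polynomials with mean $1$. They take values in the same interval and converge to it in $L^1$. Taking such a mean as $g$, and then $N$ large, makes $h_g$ arbitrarily close to $C(\varepsilon')$, while $\alpha\le\varepsilon'$. For $G$ large, independently of $m$, Proposition 3 shows that PR satisfies $\varepsilon$-SRLIP. By (5), $K\ge\log_2\ln m-O(1)$. Letting $\varepsilon'\to\varepsilon$ proves the lower bound. The upper bound is proven in Appendix A. ∎

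## VI. Conclusions and Future Work

In the naive Bayes model, the cost of side-channel resistance is decided by a rank condition on a single attribute. When the rank is deficient, a constant fraction of the information can be published without any leakage. When it is full, the optimal utility at a fixed privacy level has order $\log\log m$. Joint sanitisation then beats separate sanitisation by an unbounded factor, but this factor grows so slowly that the practical message is negative: most of the loss comes from the definition of SRLIP, and better optimisation cannot remove it.

Two questions remain open. First, we have found the exact constant only for symmetric protocols, and we do not know whether other protocols on binary attributes can exceed $C(\varepsilon)$. Second, it would be useful to know which growth rates occur when the attributes remain dependent given the secret, for instance when they form a Markov chain.

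## References

[1] M. Lopuhaä-Zwakenberg, H. Tong and B. Škorić, "Data sanitisation protocols for the Privacy Funnel with differential privacy guarantees," arXiv:2008.13151, 2020.

[2] M. Lopuhaä-Zwakenberg, "The Privacy Funnel from the viewpoint of Local Differential Privacy," arXiv:2002.01501, 2020.

[3] A. Makhdoumi, S. Salamatian, N. Fawaz and M. Médard, "From the information bottleneck to the privacy funnel," *IEEE ITW*, 2014.

[4] B. Rassouli and D. Gündüz, "On perfect privacy and maximal correlation," arXiv:1712.08500, 2017.

[5] F. P. Calmon, A. Makhdoumi and M. Médard, "Fundamental limits of perfect privacy," *IEEE ISIT*, 2015.

[6] B. Rassouli, F. E. Rosas and D. Gündüz, "Data disclosure under perfect sample privacy," arXiv:1904.01711, 2019.

[7] D. Kifer and A. Machanavajjhala, "Pufferfish: A framework for mathematical privacy definitions," *ACM Trans. Database Syst.* 39, 2014.

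[8] B. Yang, I. Sato and H. Nakagawa, "Bayesian differential privacy on correlated data," *ACM SIGMOD*, 2015.

[9] W. Zhang, O. Ohrimenko and R. Cummings, "Attribute privacy: Framework and mechanisms," arXiv:2009.04013, 2020.

[10] J. Bai, G. He, X. Gu, D. Kifer and K. Maeng, "Composition for Pufferfish privacy," arXiv:2602.02718, 2026.

[11] D. Lichtenstein, N. Linial and M. Saks, "Some extremal problems arising from discrete control processes," *Combinatorica* 9, 1989.

[12] I. Haitner and Y. Karidi-Heller, "A tight lower bound on adaptively secure full-information coin flip," arXiv:2005.01565, 2020.

[13] J. Kamp and D. Zuckerman, "Deterministic extractors for bit-fixing sources and exposure-resilient cryptography," *SIAM J. Comput.* 36, 2006.

[14] A. Zygmund, *Trigonometric Series*, 2nd ed., Cambridge University Press, 1959.

[15] P. Kairouz, S. Oh and P. Viswanath, "Extremal mechanisms for local differential privacy," *NeurIPS*, 2014.

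[16] S. Wang et al., "Mutual information optimally local private discrete distribution estimation," arXiv:1607.08025, 2016.

[17] L. H. Y. Chen, L. Goldstein and Q.-M. Shao, *Normal Approximation by Stein's Method*, Springer, 2011.

## Appendix A. Proofs

### Proof of Lemma 3

Number the attributes $1,\dots,n$, put $\theta=\min\{1,\gamma\}$, and draw $\xi\sim\mu_f$. We visit the attributes in order and either *reveal* or *postpone* each one. The postponed attributes form $R$.

*The process.* We maintain two tuples $a_i$ and $z_i$ of probability vectors, starting from $a_0=z_0=\pi$. At step $i$, define
$$\varphi_i(x)=\frac{f(a_{i-1}[i\to x])}{f(a_{i-1})},\qquad\psi_i(x)=\frac{f(z_{i-1}[i\to x])}{f(z_{i-1})},$$
where $[i\to x]$ replaces entry $i$ by $x$. Both functions have mean $1$ under $\pi^i$. Put
$$\nu_i=\pi^i\varphi_i,\qquad u_i=\|\nu_i-\pi^i\|_1,\qquad v_i=\|\psi_i-1\|_\infty,\qquad k_i=\mathrm{KL}(\nu_i\|\pi^i\psi_i).$$
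Using fresh randomness, postpone attribute $i$ with probability $r_i=u_i/(u_i+\eta\theta)$, and reveal it otherwise.

- If it is revealed, set entry $i$ of both tuples to $\xi^i$.
- If it is postponed, put $a_i=a_{i-1}$ and $z_i=z_{i-1}[i\to z]$. Here $z\in\mathcal B^i$ is chosen by (2) to satisfy $\langle z,\psi_i\rangle\le1-\eta v_i$.

The decisions depend on $\xi$ only through revealed values. Given the history, $\xi$ therefore has distribution $\mu_f$ conditioned on those values. In particular, $\xi^i$ has conditional distribution $\nu_i$, whichever decision is made at step $i$.

Let $f_R$ be $f$ with the revealed values fixed. Splitting $D(f)=\mathbb E\ln(f(\xi)/f(\pi))$ at $f(a_n)$ gives
$$D(f)=E+\mathbb E\,D(f_R),\qquad E=\mathbb E\ln\frac{f(a_n)}{f(a_0)}=\sum_i\mathbb E\big[(1-r_i)\mathrm{KL}(\nu_i\|\pi^i)\big].$$

*The revealed information.* Put $L_i=\ln(f(a_i)/f(z_i))$ and $\Delta_i=L_i-L_{i-1}$. Then $L_0=0$, and $|L_i|\le\gamma$ by flatness. At a revealing step, $\Delta_i=\ln(\varphi_i(\xi^i)/\psi_i(\xi^i))$ has conditional mean $k_i\geq 0$. At a postponing step, $\Delta_i=-\ln\langle z,\psi_i\rangle\ge\eta v_i$. Hence $(L_i)$ is a submartingale, and
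$$E_1=\sum_i\mathbb E[(1-r_i)k_i],\qquad E_2=\eta\sum_i\mathbb E[r_iv_i]$$
satisfy $E_1+E_2\le\mathbb EL_n\le\gamma$. Using $\ln t\le t-1$ and $\langle\pi^i,\psi_i-1\rangle=0$,
$$\mathrm{KL}(\nu_i\|\pi^i)=k_i+\langle\nu_i,\ln\psi_i\rangle\le k_i+\langle\nu_i-\pi^i,\psi_i-1\rangle\le k_i+u_iv_i.$$
Our choice of $r_i$ gives $(1-r_i)u_i=\eta\theta r_i$, and so
$$E\le E_1+\theta E_2\le\gamma.\tag7$$
This proves $E\le4\rho(\gamma)$ when $\gamma\ge1/2$.

Now let $\gamma<1/2$. We have
$$(L_i+\gamma)^2-(L_{i-1}+\gamma)^2=2(L_{i-1}+\gamma)\Delta_i+\Delta_i^2,$$
and the first term on the right has nonnegative mean. Summing over $i$ gives $\sum_i\mathbb E\Delta_i^2\le4\gamma^2-\gamma^2=3\gamma^2$. At a revealing step $\mathrm e^{-\Delta_i}$ has conditional mean $1$, so $k_i$ is the conditional mean of $\Delta_i+\mathrm e^{-\Delta_i}-1$. This expression is at most $\Delta_i^2$, since $|\Delta_i|\le2\gamma\le1$. Thus $E_1\le3\gamma^2$. As $\theta E_2\le\gamma^2$, (7) again gives $E\le4\rho(\gamma)$.

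*The number of postponed attributes.* Since $u_i\ge\eta\theta r_i$, we have $(1-r_i)u_i^2\ge\eta^2\theta^2r_i^2$. Pinsker's inequality gives $u_i^2\le2\,\mathrm{KL}(\nu_i\|\pi^i)$, so
$$\sum_i\mathbb E\,r_i^2\le\frac{2E}{\eta^2\theta^2}\le\frac{8\rho(\gamma)}{\eta^2\theta^2}=\Lambda.$$
By Cauchy–Schwarz, $\mathbb E\,\#R=\sum_i\mathbb E\,r_i\le\sqrt{\Lambda n}$. ∎

### Proof of Proposition 3

Fix $y$, $J$ and $x^J$, and put $n=m-\#J$. Given $s$ and $x^J$ we have $W=w+V$. Here $w$ is determined by $x^J$, and $V$ is a sum of $n$ independent Bernoulli variables with parameters in $[\delta,1-\delta]$. Thus
$$N^K\mathrm p_{y|s,x^J}=\mathbb E\prod_{k=1}^Kg(\omega_kV+t_k),\tag8$$
with phases $t_k$ that do not depend on $s$. Let $j$ be the number of $k\le K$ with $n\omega_k^2\ge G$. Note that $\omega_{k+1}\le G^{-4}\omega_k$.

*The factors with $k>j$.* As $V$ ranges over $[0,n]$, the logarithm of factor $j+1$ varies by at most $\alpha$. If there are further factors, then $n\omega_{j+2}=n\omega_{j+1}^2/G^2<1/G$. Their logarithms then vary by at most $\lambda n\sum_{k\ge j+2}\omega_k\le2\lambda/G$ in total. So the product over $k>j$ lies in an interval $[M,M\mathrm e^{\alpha+2\lambda/G}]$, where $M>0$ does not depend on $s$.

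*The factors with $k\le j$.* Expand their product into terms $\mathrm e^{\mathrm i\vartheta V}$, with $\vartheta=\sum_{k\le j}r_k\omega_k$ and integers $|r_k|\le d$. The term with all $r_k=0$ equals $1$. Consider the terms whose first nonzero index is $k$. Their coefficients have total modulus at most $A(1+A)^{j-k}$, and $G\ge2d$ ensures that $\omega_k/2\le|\vartheta|\le1$. For $p\in[\delta,1-\delta]$,
$$|1-p+p\mathrm e^{\mathrm i\vartheta}|^2=1-4p(1-p)\sin^2(\vartheta/2)\le \mathrm e^{-2\delta\vartheta^2/\pi^2}.$$
Since $n\omega_k^2\ge G(j-k+1)$, it follows that $|\mathbb E\,\mathrm e^{\mathrm i\vartheta V}|\le \mathrm e^{-\delta G(j-k+1)/40}$. Therefore
$$\Big|\mathbb E\prod_{k\le j}g(\omega_kV+t_k)-1\Big|\le A\sum_{l\ge0}(1+A)^l\mathrm e^{-\delta G(l+1)/40}\le\zeta\le\tfrac12.\tag9$$

All factors are positive, so for every $s$ the value of (8) lies between $(1-\zeta)M$ and $(1+\zeta)M\mathrm e^{\alpha+2\lambda/G}$. The privacy claim follows from $\ln\frac{1+\zeta}{1-\zeta}\le3\zeta$.

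For $J=\varnothing$ we have $j=K$. If $\mathrm u$ is the uniform distribution on the outputs, then (9) gives $\mathrm{KL}(\mathrm p_{Y|s}\|\mathrm u)\le\zeta^2$. Hence
$$\mathrm I(X;Y|S=s)=\mathbb E\big[\mathrm{KL}(Q(\cdot|X)\|\mathrm u)\,\big|\,S=s\big]-\mathrm{KL}(\mathrm p_{Y|s}\|\mathrm u)\ge Kh_g-\zeta^2.$$
Since PR does not read $S$, we have $\mathrm I(X;Y)\ge \mathrm I(X;Y|S)$. ∎

### Proof of the upper bound in Theorem 4

Let $Q$ be symmetric and satisfy $\varepsilon$-SRLIP. All estimates below are uniform in $Q$. Merging secrets with equal $b_s$ changes neither privacy nor utility, so assume the $b_s$ are distinct. By Lemma 1 it suffices to bound $\mathrm I(X;Y|S=s)$ for each $s$. Put $p=b_s$ and $q=b_{s'}$ for some $s'\ne s$. After exchanging $0$ and $1$ if necessary, $q>p$.

*Splitting into scales.* Fix $\kappa\in(0,\frac14)$, and let $n_*$ be a sufficiently large constant depending on $\kappa,p,q$. Put $n_0=m$ and $n_{t+1}=\lceil n_t^{1/2+\kappa}\rceil$, and stop at the first $T$ with $n_T\le n_*$. Since $n_{t+1}\le n_t^{1/2+2\kappa}$ for $t<T$,
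$$T\le1+\frac{\log_2\ln m}{-\log_2(\frac12+2\kappa)}.\tag{10}$$
By the chain rule,
$$\mathrm I(X;Y|S=s)\le n_*\ln2+\sum_{t<T}\mathrm I\big(X^{(n_{t+1},n_t]};Y\,\big|\,X^{(n_t,m]},S=s\big).\tag{11}$$
We show that each summand is at most $C(\varepsilon)+\kappa+o(1)$.

Write $n=n_t$ and $n'=n_{t+1}$, and condition on a value of $X^{(n,m]}$ with $w$ ones. The information to be bounded is then $\mathrm I(V;Y)$, where $V\sim\mathrm{Bin}(n-n',p)$ and, given $V=v$, the output $Y$ comes from applying $Q$ to the count $w+v+\mathrm{Bin}(n',p)$. We always have $\mathrm I(V;Y)\le\ln(m+1)$. By Chebyshev's inequality, the values with $|w-p(m-n)|>m^{3/4}$ therefore contribute $o(1)$, and we exclude them.

*A nearby channel.* Let $\mathcal V$ be the set of integers in $[0,n-n']$ within $n^{(1+\kappa)/2}$ of $\mathbb EV$. Then $\mathbb P(V\notin\mathcal V)\le n^{-\kappa}$. Put $v_0=\min\mathcal V$, and for $v\in\mathcal V$ put
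$$\Delta_v=(v-v_0)/n'\in[0,2n^{-\kappa/2}].$$
Let $\tilde Q(\cdot|v)$ be the result of applying $Q$ to the count $w+v_0+\mathrm{Bin}(n',p+\Delta_v)$.

The two counts associated with $v$ have equal means, and their variances have ratio $1+O(\Delta_v)$. A binomial distribution with variance $\sigma^2$ is within total variation distance $O(1/\sigma)$ of the normal distribution with the same mean and variance, rounded to the nearest integer [17, Chapter 7]. Two normal distributions with equal means and variance ratio $1+O(\Delta_v)$ are at distance $O(\Delta_v)$. So the two counts are at distance $O(n^{-\kappa/2})$.

Let $\tilde V$ be the point of $\mathcal V$ nearest to $V$, and let $\tilde Y\sim\tilde Q(\cdot|\tilde V)$. We can couple $(V,Y)$ and $(\tilde V,\tilde Y)$ so that they differ with probability $\chi=O(n^{-\kappa/2})$. Conditioning on whether they differ shows that $|\mathrm H(V)-\mathrm H(\tilde V)|$ and $|\mathrm H(V|Y)-\mathrm H(\tilde V|\tilde Y)|$ are both at most $\mathrm H_2(\chi)+\chi\ln(n+1)$, where $\mathrm H_2$ is the binary entropy. As $n>n_*$,
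$$\mathrm I(V;Y)\le \mathrm I(\tilde V;\tilde Y)+\kappa.\tag{12}$$

*Privacy of the nearby channel.* Let $v<v'$ be in $\mathcal V$, and put
$$\beta=\frac{\Delta_{v'}-\Delta_v}{q-p},\qquad r=p+\frac{\Delta_v}{1-\beta}.$$
Both lie in $(0,1)$ because $n>n_*$, and
$$p+\Delta_v=\beta p+(1-\beta)r,\qquad p+\Delta_{v'}=\beta q+(1-\beta)r.$$
Construct a random side channel $(J,x^J)$ as follows. All attributes in $(n',m]$ belong to $J$, with fixed values containing $w+v_0$ ones. Each of the first $n'$ attributes independently stays outside $J$ with probability $\beta$, and otherwise joins $J$ with a Bernoulli$(r)$ value. Then
$$\tilde Q(y|v)=\mathbb E\,\mathrm p_{y|s,x^J},\qquad\tilde Q(y|v')=\mathbb E\,\mathrm p_{y|s',x^J}.\tag{13}$$

Every $x^J$ that occurs has $m-O(m^{3/4})$ entries, of which $pm+O(m^{3/4})$ are ones. Since the $b_s$ are distinct, $\mathrm p_{s|x^J}=1-o(1)$ uniformly. Together with $2\varepsilon$-SRLDP this gives $\mathrm p_{y|x^J}=(1+o(1))\,\mathrm p_{y|s,x^J}$. The $\varepsilon$-SRLIP condition for $s'$ now shows that $\mathrm p_{y|s',x^J}$ and $\mathrm p_{y|s,x^J}$ are within a factor $\mathrm e^{\varepsilon+o(1)}$ of each other. By (13), $\tilde Q$ satisfies $(\varepsilon+o(1))$-LDP with respect to its input, so (6) gives $\mathrm I(\tilde V;\tilde Y)\le C(\varepsilon)+o(1)$.

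Combining this with (11) and (12),
$$\mathrm I(X;Y|S=s)\le n_*\ln2+T\big(C(\varepsilon)+\kappa+o(1)\big).$$
Now use (10), divide by $\log_2\ln m$, and let first $m\to\infty$ and then $\kappa\to0$. ∎
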